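# How good is the winner of a large knockout tournament?

Claude

*Autonomous unpublished manuscript*

*Summary.* Consider a single-elimination tournament of $n=2^m$ players with independent Normal strengths and logistic win probabilities. We prove that the amount by which the winner is weaker than the best player converges in probability to $\pi^2/(12\log 2)$, about 206 Elo points. The limit is the same for a random draw and for the standard seeding. A different design makes any prescribed one of the top $n^{1-\varepsilon}$ seeds win with probability tending to 1. Over all strengths and all designs, the largest expected shortfall is asymptotic to the same constant times $m/\log_2 m$. The results extend, with an explicit constant, to a class of light-tailed strength distributions and of win probability functions with unimodal density.

## 1 Introduction

Give each player a real-valued strength, and let the chance of winning a match be a function $W$ of the difference in strengths. Aldous [2] calls this the *basic probability model*. Two of his questions about it concern single-elimination tournaments: whether the standard seeding optimizes anything, and how likely the winner is to be the best player. In a very large tournament one expects that likelihood to be small. This leaves a question which seems not to have been considered.

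> How much weaker than the best player is the winner of a very large tournament, and does seeding make any difference?

Two effects compete. A larger field means more rounds in which a strong player can be upset, but also more strong players to take his place. It turns out that they balance. Here is what we prove in the case of logistic $W$ and $n=2^m$ players.

- For independent Normal strengths, of any fixed variance, the winner's shortfall converges to $\pi^2/(12\log 2)=1.1865\ldots$ under both the random draw and the standard design (section 3).
- For the same strengths, the top seed's chance of winning tends to 0 under the standard design, but to 1 under another simple design (section 4.1).
- If both the strengths and the design are arbitrary, the largest possible expected shortfall is asymptotic to $(\pi^2/12)\,m/\log m$ (section 4.2).

### 1.1 Match results and strengths

A player of strength $x$ beats a player of strength $y$ with probability $W(x-y)$, independently for different matches. Our standing assumption is

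$$
\begin{gathered}
W \text{ is a distribution function whose density is continuous, positive, even,}\\
\text{and nonincreasing on } [0,\infty);\qquad 1-W(u)=O(e^{-\gamma u}) \text{ for some }\gamma>0 .
\end{gathered}\tag{1}
$$

This covers the logistic and Normal distribution functions. Define

$$
\ell(u)=\log_2\frac1{W(u)},\qquad \Delta=\int_0^\infty \ell(u)\,du. \tag{2}
$$

The function $\ell$ is decreasing, with $\ell(0)=1$ and $\ell(\infty)=0$. For the logistic $W(u)=e^u/(1+e^u)$ we have $\Delta=\pi^2/(12\log 2)$, where $\log$ is the natural logarithm.

Except in Theorem 3, the strengths are independent samples from a distribution function $F$. Call $F$ *admissible* if it has a log-concave density $f$, its support is unbounded above, and its hazard rate $\lambda=f/(1-F)$ satisfies

$$
\frac{\lambda(x+1)}{\lambda(x)}\to1,\qquad \frac{\lambda(x)}{\log x}\to\infty\qquad\text{as }x\to\infty. \tag{3}
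$$

Normal distributions are admissible, as are Weibull distributions with shape parameter greater than 1. Recall that log-concavity of $f$ implies that of $F$ and $1-F$. So $\lambda$ is nondecreasing, and $f/F$ is nonincreasing on the support.

We list the strengths as $x_1\ge x_2\ge\dots\ge x_n$ and call $r$ the *seed* of the player with strength $x_r$. Define $b=b_m$ by $1-F(b)=1/n$.

### 1.2 Designs

The tournament has $n=2^m$ slots. For $0\le j\le m$ these divide into $n_j=n/2^j$ *level-$j$ blocks* of $2^j$ consecutive slots, each of which produces one winner after $j$ rounds. In round $j+1$ this winner meets the winner of the *opposing* level-$j$ block.

A *design* assigns seeds to slots. In the *random draw* the assignment is uniformly random. To describe the *standard design*, label each block by the best seed it contains. Then the level-$j$ blocks have labels $1,\dots,n_j$, and block $r$ is opposed by block $n_j+1-r$. For 8 players this gives $((1,8),(4,5)),((2,7),(3,6))$.

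Our object of study is the *shortfall*

$$S_m=x_1-(\text{strength of the tournament winner}).$$

## 2 The shortfall of the winner

### 2.1 A heuristic calculation

Put $\tau=\lambda(b)/\log2$. About $2^{\tau d}$ players have strength within $d$ of the best. Equivalently, doubling the size of a large block raises its best strength by about $1/\tau$.

Suppose that in the late rounds the survivors have nearly equal strengths, and that their common strength also rises by $1/\tau$ per round. Counting back from the final, the winner has beaten opponents weaker by about $0,1/\tau,2/\tau,\dots$. A given player of his strength achieves this with probability about

$$\prod_{i\ge0}W(i/\tau)\approx2^{-\tau\Delta}.$$

For one of $2^{\tau d}$ candidates to succeed, we need $d=\Delta$.

This argument assumes that the survivors' strengths concentrate and that they advance steadily. For the standard design it also assumes that blocks with different members behave alike. Section 3 proves these three things.

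### 2.2 Results

**Theorem 1.** *Assume (1), and let the strengths be independent samples from an admissible $F$. Under either the random draw or the standard design,*

$$S_m\to\Delta\quad\text{in probability as } m\to\infty .$$

*Moreover the winner's seed $R_m$ satisfies $(\log R_m)/\lambda(b_m)\to\Delta$ in probability.*

For Normal strengths of variance $\sigma^2$, the winner's seed is therefore $\exp\big((\Delta+o(1))\sqrt{2\log n}/\sigma\big)$. For logistic $W$, the best player would beat the winner in about 77% of matches.

Under the hypotheses of Theorem 1, the top seed's chance of winning tends to 0 for both designs. The next result shows that the designs are responsible for this.

**Theorem 2.** *Assume (1), and let the strengths be independent samples from an admissible $F$. Fix $0<\varepsilon<1$ and a sequence of seeds $r^*=r^*_m\le n^{1-\varepsilon}$. Fill the slots in order of seeding, except that seed $r^*$ is moved to the last slot. Then seed $r^*$ wins with probability tending to 1.*

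For $n=4$ and $r^*=1$ this design, $(2,3),(4,1)$, is the standard one. Finally we drop the distribution of strengths, and the constant $\Delta$ appears again.

**Theorem 3.** *Assume (1). Then*

$$\sup\mathbb E S_m\sim\frac{\Delta\, m}{\log_2m}\quad\text{as }m\to\infty,$$

*where the supremum is over all assignments of real strengths to the $2^m$ slots.*

**Discussion.** (a) The closest earlier work we know is by Ben-Naim, Redner and Vazquez [3]. They treat a random draw in which the weaker player wins with a fixed probability $q$, whatever the difference in strengths. The winner's distribution function then obeys a scalar recursion, and his seed is of order $n^{-\log_2(1-q)}$. There is no such scalar recursion in our model. For logistic $W$, Adler et al. [1] give finite-$n$ bounds on individual win probabilities under a random draw. We know of no earlier limit theorem for the winner's strength in the basic probability model.

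(b) Leagues behave differently. Chetrite, Diel and Lerasle [4] give conditions, covering logistic $W$ with Normal strengths, under which the best player wins a round robin with probability tending to 1.

(c) The standard design maximizes the top seed's chance for 4 players, but need not for 8; see [7] and [2, section 6]. Theorems 1 and 2 show that for large fields it can miss the optimum by as much as is possible. Marchand [10] compares the standard and random designs, and Ryvkin [11] finds that seeding matters little when match noise is very small or very large. Here the noise is fixed.

(d) Theorem 2 differs from results on tournament fixing such as [8], where the organizer knows in advance the result of every possible match. Our organizer knows only the order of the strengths.

(e) The large parameter in Theorem 1 is $\tau$, which is only of order $\sqrt{\log n}$ in the Normal case. We make no claim of numerical accuracy for tournaments of everyday size.

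## 3 Convergence of the shortfall

### 3.1 Background: a deterministic problem

Let $a:(-\infty,0)\to[-\infty,0)$ be nondecreasing, with $a(t)\le t$. Later $a(t)$ will be the strength of the survivors, relative to the best player, when $|t|\tau$ rounds remain. For $t\le0$ and $x\in\mathbb R$ define

$$
U(t,x)=t-x-\int_{-\infty}^t\ell(x-a(s))\,ds. \tag{4}
$$

The integrand is at most $\ell(x-s)$, so $U$ is finite and jointly continuous.

**Proposition 4.** *Suppose that*

*(i) $U(t,x)\le0$ for all $t<0$ and $x<0$;*

*(ii) outside a countable set of $t$, if $a(t)$ is finite then $U(t,a(t))\ge0$.*

*Then $a(t)=t-\Delta$ for all $t<0$.*

*Proof.* If $a(t)=-\infty$ then $U(t,x)=t-x$, contradicting (i) for $x<t$. So $a$ is finite, and continuity of $U$ gives

$$U(t,a(t-))=U(t,a(t+))=0,\qquad t<0.$$

Put $\psi=-\ell'=W'/(W\log2)$. By (1), on $[0,\infty)$ the function $\psi$ is continuous, positive and strictly decreasing, with integral $\ell(0)=1$. So $\ell$ is strictly convex there, and $U(t,\cdot)$ is strictly concave on $[a(t-),\infty)$. If $a(t-)<a(t+)$ then $U(t,\cdot)$ would be positive between these points, contrary to (i). Hence $a$ is continuous.

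Now $a(t)$ is an interior maximum of $U(t,\cdot)$ on $(-\infty,0)$. We may differentiate under the integral, because $\psi(x-a(s))\le\psi(x-s)$ for $s\le x$. This gives

$$
\int_{-\infty}^t\psi(a(t)-a(s))\,ds=1,\qquad t<0. \tag{5}
$$

If $a$ were constant on an interval, the left side would increase strictly on that interval. So $a$ is strictly increasing, and has a continuous inverse $T$ on $(-\infty,a(0-))$. Put $g(x)=T(x)-x$. On this half-line, (5) and the identity $U(t,a(t))=0$ become

$$
\int_{-\infty}^x\psi(x-y)\,dT(y)=1,\qquad g(x)=\int_{-\infty}^x\ell(x-y)\,dT(y). \tag{6}
$$

The first equation implies $T(x)-T(x-1)\le1/\psi(1)$. The second then gives $0\le g\le\sum_{i\ge0}\ell(i)/\psi(1)<\infty$.

Let $\xi$ be a positive random variable with $\mathbb P(\xi>u)=\psi(u)/\psi(0)$. It has support $[0,\infty)$ and mean $1/\psi(0)$. The first equation in (6) says $\mathbb E[T(x)-T(x-\xi)]=\mathbb E\xi$, that is,

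$$g(x)=\mathbb E\,g(x-\xi).$$

For independent copies $\xi_i$ of $\xi$, the process $g(x-\xi_1-\dots-\xi_N)$ is therefore a bounded martingale. By the Hewitt–Savage law its limit is a.s. constant, so $g(x-\xi_1)=g(x)$ a.s. Since $g$ is continuous and $\xi$ has support $[0,\infty)$, $g$ is constant. Thus $dT(y)=dy$, and (6) gives $g=\Delta$. □

**Discussion.** The last step is the familiar martingale proof of the Choquet–Deny theorem [5]. Describing a concentrating population by a rescaled log-density constrained to have maximum zero is a standard device in models of natural selection [6]. The use of concavity to exclude jumps also appears in that literature [9].

### 3.2 Proof of Theorem 1

Here we reduce the theorem to Proposition 6 below, which is proved for the two designs in sections 3.3 and 3.4.

Write $H=-\log(1-F)$, so that $H'=\lambda$ and $H(b)=\log n$. As $z\to\infty$,

$$
\lambda(z)=o(H(z)),\qquad \log H(z)=o(\lambda(z)),\qquad \log H(z)=o(z). \tag{7}
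$$

The first holds because $H(z)\ge L\lambda(z-L)\sim L\lambda(z)$ for every fixed $L$. The others hold because $H(z)\le H(0)+z\lambda(z)$, while (3) gives $\log z=o(\lambda(z))$ and $\log\lambda(z)=o(z)$. In particular $\tau=\lambda(b)/\log 2$ satisfies

$$\tau=o(m),\qquad\log m=o(\tau).$$

We need only crude facts about order statistics.

**Lemma 5.** *There is a constant $C=C(F)$ such that, with probability tending to 1,*

$$
\frac r{2m^2}\le n(1-F(x_r))\le2m^2r,\qquad1\le r\le n, \tag{8}
$$

$$
x_r-x_{r+1}\le Cm\Big(\frac1r+\frac1{n-r}\Big),\qquad1\le r<n. \tag{9}
$$

*Proof.* The variables $V_r=1-F(x_r)$ are uniform order statistics. Markov's inequality gives $\mathbb P(nV_r>m^2r)\le m^{-2}$. Applied to the number of points below $r/(nm^2)$, it also gives $\mathbb P(nV_r<r/m^2)\le m^{-2}$. Use these bounds for the $m+1$ powers of 2 and interpolate by monotonicity to get (8).

The function $G=\log F-\log(1-F)$ has derivative $f/F+\lambda$. By the monotonicity of the two terms, this is at least $2f(\text{median})>0$ throughout the support. Since $-\log F$ and $-\log(1-F)$ each turn the sample into a standard exponential sample,

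$$G(x_r)-G(x_{r+1})=\frac{E_r}r+\frac{E'_r}{n-r},$$

where each $E_r$ and $E_r'$ is standard exponential. The chance that any of them exceeds $m$ is at most $2ne^{-m}\to0$. This gives (9). □

For the random draw we average over the strengths, so that the slots hold independent samples from $F$. For the standard design we condition on the strengths. By Lemma 5 it suffices to treat an arbitrary deterministic sequence of strength vectors satisfying (8) and (9).

**For the rest of section 3, subtract $b$ from every strength.** Monotonicity of $\lambda$ and (3) show that a recentred sample $X$ satisfies

$$
n\mathbb P(X>x)\le2^{-\tau x}\ \text{ for all }x,\qquad n\mathbb P(X>x)=2^{-\tau(x+o(1))}\ \text{ for fixed }x. \tag{10}
$$

Let $N(x)$ be the number of players stronger than $x$. Under (8), it follows from (10) that

$$
x_r\le\frac{\log_2(2m^2/r)}{\tau}\ \text{ for all } r,\qquad N(x)=2^{-\tau(x+o(1))}\ \text{ for fixed }x<0. \tag{11}
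$$

In particular $x_1\to0$. So it is enough to show that the winner's strength tends to $-\Delta$ in probability. The assertion about $R_m$ then follows from (11), since $2^\tau=e^{\lambda(b)}$.

Let $\mu_j$ be the distribution of the strength of the winner of a uniformly random level-$j$ block. In a match between strengths $x$ and $y$,

$$
\mathbb E\,\phi(\text{winner's strength})=\frac{\phi(x)+\phi(y)}2+(\phi(x)-\phi(y))\big(W(x-y)-\tfrac12\big). \tag{12}
$$

The last term is nonnegative for increasing $\phi$. So the winner of any block is stochastically stronger than the winner of a uniformly chosen sub-block at any given lower level. In particular $\mu_j$ is stochastically increasing in $j$.

Put $j(t)=m+\lfloor t\tau\rfloor$ for $t\le0$. Any sequence of values of $m$ has a subsequence along which $\mu_{j(t)}$ converges weakly on $[-\infty,\infty]$ for every rational $t<0$. It suffices to work along such a subsequence.

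The limit distributions increase with $t$, so at each real $t<0$ they have left and right limits. Call $t$ *regular* if these agree, and write $\nu_t$ for their common value. Integrating $\arctan$ against them shows that all but countably many $t$ are regular. Comparison with nearby rationals gives the following.

> (∗) Let $t$ be regular, let $\phi$ be a continuous increasing real function on $[-\infty,\infty]$, and let $\eta>0$. Then there is $\delta>0$ such that, for all large $m$, $|\int\phi\,d\mu_i-\int\phi\,d\nu_t|<\eta$ whenever $|i-j(t)|\le\delta\tau$.

Also $\mu_j(x,\infty)\le2^{j-m}\,\mathbb EN(x)$. By (10) or (11), $\nu_t$ is therefore supported on $[-\infty,t]$.

**Proposition 6.** *For either design there is a nondecreasing $a:(-\infty,0)\to[-\infty,0)$, with $a(t)\le t$, such that $\nu_t$ is the point mass at $a(t)$ for every regular $t$. With $U$ defined by (4),*

$$
\liminf_m\ \tau^{-1}\log_2\mu_{j(t)}(x,\infty)\ge U(t,x),\qquad t<0,\ x<0, \tag{13}
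$$

$$
\limsup_m\ \tau^{-1}\log_2\mu_{j(t)}(x,x']\le U(t,x')+x'-x,\qquad t\le0,\ x<\min(0,x'). \tag{14}
$$

Granting this, we finish the proof of Theorem 1. Probabilities are at most 1, so (13) gives hypothesis (i) of Proposition 4. For regular $t$ with $a(t)$ finite, apply (14) to the interval $(a(t)-\varepsilon,a(t)+\varepsilon]$, whose probability tends to 1. Letting $\varepsilon\downarrow0$ gives hypothesis (ii). Hence $a(t)=t-\Delta$.

Since $\mu_m$ dominates $\mu_{j(t)}$ for regular $t$ arbitrarily near 0, we get $\mu_m(-\infty,-\Delta-\varepsilon)\to0$ for each $\varepsilon>0$.

For the other direction, fix $0<\varepsilon<\Delta$. We now know that

$$U(0,x)=-x-\int_{x+\Delta}^\infty\ell(u)\,du.$$

This vanishes at $x=-\Delta$ and has derivative $\ell(x+\Delta)-1<0$ for $x>-\Delta$. Choose $\delta>0$ with $U(0,-\Delta+\varepsilon)+2\delta<0$. Partition $(-\Delta+\varepsilon,\delta]$ into finitely many intervals $(x,x']$ with $x<0$ and $x'-x\le2\delta$. By (14), the $\mu_m$-probability of each tends to 0. So does that of $(\delta,\infty)$, because $x_1\to0$ in probability. Thus $\mu_m$ converges to the point mass at $-\Delta$. □

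### 3.3 Proposition 6 for the random draw

Here the winners of opposing level-$j$ blocks are independent with distribution $\mu_j$. Take $\phi=\arctan$ in (12). The last term extends continuously to $[-\infty,\infty]^2$ and is strictly positive off the diagonal. Its integral against $\mu_j\times\mu_j$ is $\int\phi\,d\mu_{j+1}-\int\phi\,d\mu_j$.

For $j=j(t)$ with $t$ regular, this difference tends to 0 by (∗). So $\nu_t\times\nu_t$ is carried by the diagonal, and $\nu_t$ is a point mass, at $a(t)$ say. Define $a$ at the remaining points by taking right limits.

A player of strength $x$ survives $j$ rounds with probability

$$p_j(x)=\prod_{i<j}\int W(x-y)\,\mu_i(dy),$$

and $\mu_j(dx)=2^jp_j(x)\,\mathbb P(X\in dx)$. For regular $s$, the factor with $i=j(s)$ converges to $W(x-a(s))$.

By (10), $\mu_{j(s)}(y,\infty)\le2^{\tau(s-y)}$. So once $\tau\log2\ge1$, the distribution $\mu_{j(s)}$ is dominated by that of $s+E$, with $E$ standard exponential. The factor is then at least $\mathbb EW(x-s-E)$, whose logarithm is integrable over $s<0$ by (1). Writing the sum of logarithms as an integral over $s$ and using dominated convergence,

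$$\tau^{-1}\log_2p_{j(t)}(x)\to-\int_{-\infty}^t\ell(x-a(s))\,ds,\qquad t\le0,\ x\in\mathbb R .$$

Since $p_j$ is increasing,

$$\mu_j(x,\infty)\ge2^j\,\mathbb P(X>x)\,p_j(x),\qquad\mu_j(x,x']\le2^j\,\mathbb P(X>x)\,p_j(x').$$

Together with (10), these give (13) and (14). □

### 3.4 Proposition 6 for the standard design

Now different blocks at the same level have different winner distributions. We first show that blocks with nearby labels behave alike. We then use the way the design interleaves blocks to extend this to almost all labels.

By induction on $j$, the level-$j$ block $r$ consists of the seeds congruent to $r$ or $1-r$ modulo $2n_j$. These are

$$
\sigma_q(r)=\begin{cases}qn_j+r,&q\text{ even},\\ (q+1)n_j+1-r,&q\text{ odd},\end{cases}\qquad0\le q<2^j .
$$

For $i<j$, its level-$i$ sub-blocks have labels $\sigma_q(r)$ with $0\le q<2^{j-i}$. The reflection $\rho\mapsto n_i+1-\rho$, which pairs opposing sub-blocks, takes $\sigma_q(r)$ to $\sigma_{2^{j-i}-1-q}(r)$. So the position of $\sigma_q(r)$ within the bracket of block $r$ depends only on $q$.

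Put $k=\lceil5\log_2m\rceil$, so that $k=o(\tau)$. For $j\le m-k$, cut the level-$j$ labels into $2^k$ *groups* of $n_{j+k}$ consecutive labels. The description of sub-blocks above shows that

$$
\text{each level-}(j+k)\text{ block contains exactly one level-}j\text{ block from each group.} \tag{15}
$$

Call a group, and the blocks in it, *ordinary* if all its labels exceed $n_j/m^2$. The other labels form an initial segment of length at most $2n_j/m^2$.

**Lemma 7.** *Let $1\le j\le m-k$. The winners of two level-$j$ blocks in the same ordinary group can be coupled so that, except with probability $O(1/m)$, their strengths differ by $O(1/m)$. The implied constants depend only on $F$ and $W$.*

*Proof.* Let the labels be $r$ and $r'$. The seeds $\sigma_q(r)$ and $\sigma_q(r')$ are separated by at most $2^{-k}n_j$ spacings $x_\rho-x_{\rho+1}$. For these spacings, $\rho\ge qn_j$ when $q\ge1$, and $\rho\ge n_j/m^2$ when $q=0$. The same bounds hold for $n-\rho$ with $q$ replaced by $2^j-1-q$, because $2^j-1$ is odd. So by (9),

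$$
\eta:=\sum_q|x_{\sigma_q(r)}-x_{\sigma_q(r')}|\le2Cm\,2^{-k}\Big(m^2+\sum_{q=1}^{2^j-1}\frac1q\Big)=O(m^{-2}).
$$

Decide corresponding matches in the two blocks using the same uniform random variables. If all results have agreed so far, the chance of a disagreement anywhere in the next round is at most $W'(0)\eta$, since each player plays at most once in that round. So except with probability at most $mW'(0)\eta$, the two winners have the same index $q$. In that case their strengths differ by at most $\eta$. □

**Lemma 8.** *Let $t$ be regular. Then $\nu_t$ is a point mass, at $a(t)$ say, and the strength $M$ of the winner of a level-$j(t)$ block satisfies*

*(a) $\mathbb P(M>x)\to0$ for real $x>a(t)$, uniformly over ordinary blocks;*

*(b) $\mathbb P(M>x)\to1$ for real $x<a(t)$, uniformly over all blocks.*

*Proof.* Write $j=j(t)$. The main step is the following claim.

> If $x\in\mathbb R$ satisfies $\int\ell(x-y)\,\nu_t(dy)<1$, then for each $\varepsilon>0$ we have $\mathbb P(M>x+\varepsilon)\to0$ uniformly over ordinary blocks.

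Suppose not. By Lemma 7 there is $\eta>0$ such that, for infinitely many $m$, every block of some group has $\mathbb P(M>x)\ge\eta$.

Choose a block $A$ uniformly from this group. For $j\le i<m$, let $O_i$ be the strength of the winner of the block opposing the level-$i$ block that contains $A$. Given $A$, these variables are independent of each other and of the winner of $A$. When $i\ge j+k$, (15) shows that the level-$i$ block containing $A$ is uniform, so $O_i$ has distribution $\mu_i$.

For large $m$ all strengths are at most 1. Apply (∗) to the function $y\mapsto\ell(x-\min(y,1))$. This gives $\theta>0$ and $0<\delta<|t|$ such that, with $J=j+\lfloor\delta\tau\rfloor$ and $m$ large,

$$\mathbb E\,\ell(x-O_i)\le1-\theta,\qquad j+k\le i<J.$$

For $j\le i<j+k$ we use the bound $\ell(x-O_i)\le\ell(x-1)$. By Jensen's inequality, the probability that $A$ supplies the winner of its level-$J$ block is at least

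$$\eta\,\mathbb E\prod_{i=j}^{J-1}W(x-O_i)\ \ge\ \eta\,2^{-k\ell(x-1)-(1-\theta)(J-j)}.$$

But each level-$J$ block contains $2^{J-j-k}$ blocks of the group, and at most one of them supplies its winner. So the same probability is at most $2^{-(J-j-k)}$. Hence

$$\theta(J-j)\le k\big(1+\ell(x-1)\big)+\log_2(1/\eta).$$

This is impossible for large $m$ because $k=o(\tau)$, and the claim is proved.

Suppose $\nu_t$ is not a point mass, and let $y^*\in(-\infty,t]$ be the top of its support. Then $\int\ell(y^*-y)\,\nu_t(dy)<1$. By continuity the hypothesis of the claim holds for some $x<y^*$. The proportion of ordinary blocks tends to 1, so the claim gives $\nu_t(x+\varepsilon,\infty]=0$ for all $\varepsilon>0$, contradicting the definition of $y^*$. So $\nu_t$ is a point mass. The claim now applies to every real $x>a(t)$, and this proves (a).

For (b), take an increasing Lipschitz function $\phi$ equal to 0 below $x$ and to 1 above $a(t)$. For any level-$j$ block, (12) shows that $\mathbb E\phi(M)$ is at least the average of the corresponding expectations over its level-$(j-k)$ sub-blocks. There is one such sub-block in each group, and all but a proportion $2/m^2$ of the groups are ordinary. By Lemma 7 the average is $\int\phi\,d\mu_{j-k}+O(1/m)$, which tends to 1 by (∗). □

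As before, define $a$ at non-regular points by taking right limits. Let $O_i(r)$ be the strength of the winner of the block opposing the level-$i$ block that contains seed $r$. Seed $r$ survives $j$ rounds with probability

$$p_j(r)=\prod_{i<j}\mathbb E\,W(x_r-O_i(r)),$$

and $\mu_j$ is obtained by putting mass $2^{j-m}p_j(r)$ at $x_r$ for each $r$.

*Proof of (14).* Let $s$ be regular. By Lemma 8(b), the factor with $i=j(s)$ is at most $W(x'-a(s))+o(1)$, uniformly over seeds with $x_r\le x'$. Fatou's lemma gives

$$\limsup_m\ \max_{r:\,x_r\le x'}\tau^{-1}\log_2p_{j(t)}(r)\le-\int_{-\infty}^t\ell(x'-a(s))\,ds.$$

At most $N(x)$ seeds have strength in $(x,x']$, so (11) gives (14).

*Proof of (13).* Here $t<0$, so $j(t)\le m-k$ for large $m$. Call a seed *typical* if its opposing blocks at all levels $i<j(t)$ are ordinary.

Let $w\le2n_i/m^2$ be the number of non-ordinary labels at level $i$. The seeds whose opposing level-$i$ block is not ordinary lie in the intervals $(cn_i-w,\,cn_i+w]$ with $c$ odd. Such an interval meets $[1,R]$ only if $c<2R/n_i$. So these intervals contain at most $8R/m^2$ of the first $R$ seeds. Sum over $i$ and take $R=N(x)$. For large $m$, at least half of the players stronger than $x$ are typical.

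Consider a typical seed with $x_r>x$. For regular $s<t$, Lemma 8(a) shows that the factor with $i=j(s)$ is at least $W(x-a(s))-o(1)$, uniformly in $r$. Moreover, by (11), every member of an ordinary level-$j(s)$ block has strength at most

$$s+\tau^{-1}\log_2(2m^4)\le s+1$$

for large $m$. So the factor is always at least $W(x-s-1)$, whose logarithm is integrable over $s<0$. By dominated convergence,

$$\liminf_m\ \min_{r\text{ typical}:\,x_r>x}\tau^{-1}\log_2p_{j(t)}(r)\ge-\int_{-\infty}^t\ell(x-a(s))\,ds.$$

Together with (11), this gives (13). The proofs of Proposition 6 and Theorem 1 are complete. □

## 4 Other designs

In this section strengths are no longer recentred at $b$. Write $B_j$ for the block formed by the first $2^j$ slots, with $B_{-1}$ empty. Both constructions use the fact that a player who meets a long run of nearly equal opponents is almost certain to lose to one of them.

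### 4.1 Proof of Theorem 2

Condition on the strengths. We may assume that (8) holds and that $x_{n/2}\le c$, where $c$ is the median of $F$ plus 1. By (8),

$$
|H(x_r)-\log(n/r)|\le\log(2m^2),\qquad1\le r\le n. \tag{16}
$$

Define $z$ by $H(z)=(\varepsilon/4)\log n$. By (7), $\log m=o(z)$ and $\log m=o(\lambda(z))$. By (16), for large $m$ every seed $r\le n^{1-\varepsilon/3}$ has $x_r\ge z$.

The second half of the draw consists of $r^*$ and seeds exceeding $n/2$. So $r^*$ fails to reach the final with probability at most $m(1-W(z-c))$, which tends to 0 by (1).

In the first half, slot $i$ holds seed $i$ or $i+1$. Put $J=\lfloor(1-\varepsilon/2)m\rfloor$, and choose an integer $K=O(\log m)$ with $W(1)^K\le m^{-2}$. Fix $0\le j\le J$.

A finalist from $B_j\setminus B_{j-1}$ has seed at least $2^{j-1}$. After winning $B_j$ he must win his next $K$ matches, all against seeds at most $2^{j+K+1}\le n^{1-\varepsilon/3}$. Since $H'\ge\lambda(z)$ on $[z,\infty)$, (16) shows that his advantage in each of these matches is at most

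$$\frac{(K+2)\log2+2\log(2m^2)}{\lambda(z)}\le1$$

for large $m$. So the finalist comes from $B_j\setminus B_{j-1}$ with probability at most $m^{-2}$. Summing over $j\le J$, with probability tending to 1 the finalist from the first half has seed greater than $2^J$.

Finally, $x_1\le b+1$ for large $m$ by (11). So (16) gives

$$x_{r^*}-x_{2^J}\ge\frac{(\varepsilon/2)\log n-O(\log m)}{\lambda(b+1)}.$$

This tends to infinity because $\lambda(b+1)\sim\lambda(b)=o(m)$. Hence $r^*$ wins the final with probability tending to 1. □

### 4.2 Proof of Theorem 3

*Lower bound.* Fix $\varepsilon>0$ and put $d=\Delta/((1+\varepsilon)\log_2m)$. Give every player in $B_j\setminus B_{j-1}$ strength $-jd$, for $0\le j\le m$. A tournament winner from this set must, after winning $B_j$, beat opponents who are weaker by $d,2d,\dots,(m-j)d$. For $j\le m-\sqrt m$ this has probability at most

$$2^{-\sum_{i=1}^{m-j}\ell(id)}\ \le\ 2^{-d^{-1}\int_d^{d\sqrt m}\ell(u)\,du}\ =\ m^{-1-\varepsilon+o(1)}.$$

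Summing over these $j$ shows that $S_m\ge d(m-\sqrt m)$ with probability tending to 1. Let $\varepsilon\downarrow0$.

*Upper bound.* Take the best strength to be 0, and fix a player with this strength. Let $Z_j$ be the strength of the winner of the level-$j$ block containing him. Condition on the strengths $y_1,\dots,y_m$ of the winners of the successive opposing blocks. Then $Z$ is a Markov chain with $Z_0=0$, in which

$$Z_i=Z_{i-1}\text{ with probability }W(Z_{i-1}-y_i),\qquad Z_i=y_i\text{ otherwise}.$$

We have $S_m=-Z_m$. All estimates below are uniform in $(y_i)$.

Fix $0<\delta<1/4$ and put

$$D=\frac{\Delta m}{(1-4\delta)\log_2m},\qquad L=m^{\delta/2}.$$

Call a step of $Z$ *long* if it goes down by more than $L$. The expected total length of the long steps is at most $m\sup_{u>L}u(1-W(u))$, which tends to 0 by (1). Therefore

$$\mathbb ES_m\le D+mL\,\mathbb P(Z_m<-D)+o(1).$$

It is enough to prove

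$$
\mathbb P(Z_m<-D)=O(m^{-\delta}), \tag{17}
$$

for then $\mathbb ES_m\le(1+o(1))D$, and we can let $\delta\downarrow0$.

The idea is to find a strength at which the chain has a fair chance of sticking, but at which it is unlikely to finish. It must then be unlikely to get there. Define

$$\Lambda(x)=\sum_{i:\,y_i\le x}\ell(x-y_i).$$

Since $\int_{\mathbb R}\Lambda=m\Delta$, the set where $\Lambda>(1-3\delta)\log_2m$ has length at most $(1-\delta)D$. Also $\int_{\mathbb R}\mathbb P(x\le Z_m<x+L)\,dx=L$. So we can fix $x\in(-D,0)$ such that

$$
\Lambda(x)\le(1-3\delta)\log_2m,\qquad\mathbb P(x\le Z_m<x+L)\le\frac L{\delta D}. \tag{18}
$$

To deal with opponents stronger than $x$, put

$$\pi_j=\prod_{i>j:\ y_i>x}W(x-y_i),\qquad0\le j\le m.$$

Since $\pi_m=1$, there is a least index $j_0$ with $\pi_{j_0}\ge m^{-\delta}$. We claim that

$$
\mathbb P(Z_j<x\text{ for all }j\ge j_0)\le m^{-\delta}. \tag{19}
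$$

If $j_0=0$ the event is empty. Otherwise, for each $i\ge j_0$ with $y_i>x$, the event requires a player weaker than $x$ to beat an opponent of strength $y_i$. So its probability is at most $\pi_{j_0-1}<m^{-\delta}$.

Let $V$ be the event that $Z_j\in[x,x+L)$ for some $j\ge j_0$. From the first such time, the current winner wins all his remaining matches with probability at least

$$\prod_{i>j_0}W(x-y_i)\ge\pi_{j_0}2^{-\Lambda(x)}\ge m^{-1+2\delta}.$$

Comparing this with (18),

$$\mathbb P(V)\le\frac{m^{1-2\delta}L}{\delta D}=O(m^{-3\delta/2}\log m).$$

Now suppose $Z_m<-D$, and that the event in (19) does not occur. Then the chain crosses below $x$ at some step after time $j_0$. Either that step is long or $V$ occurs. Hence

$$\mathbb P(Z_m<-D)\le m^{-\delta}+m(1-W(L))+\mathbb P(V),$$

which gives (17). □

## 5 Future work

Theorem 1 excludes exponential tails of the strength distribution. These correspond to the Poisson model for top players in [2, section 8.1], and there $\tau$ stays bounded.

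**Problem.** For exponential strengths, does $S_m$ converge in distribution, and does the limit distinguish the standard design from the random draw?

The unimodality of $W'$ was used in Proposition 4 to show that the survivors' strength advances steadily.

**Problem.** Without unimodality, can the shortfall oscillate as $m\to\infty$?

The example attaining the bound in Theorem 3 makes the strongest players meet as early as possible, which is what seeding is meant to prevent.

**Problem.** Find the order of $\sup\mathbb ES_m$ over all strengths when the design is the standard one.
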